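# A Short Look at Stability and Symmetry in Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The central result of Ben-David, von Luxburg and Pál (2006) states that a risk minimizing clustering algorithm is stable when the risk has a unique minimizer, and unstable when a symmetry of the data moves each of finitely many minimizers. We derive each half by averaging one triangle inequality. For instability this replaces the original argument and gives the optimal constant. We also show that the instability half is false as printed, already for 2-medians on three points, because its proof tacitly assumes that the algorithm breaks ties symmetrically. Our inequality holds without this assumption, and it yields instability in every case where the original argument is valid.

## 1 Introduction

A clustering algorithm is called stable if it returns similar clusterings on two large independent samples. Practitioners often take stability as evidence that the number of clusters was well chosen. Ben-David et al. (2006) challenged this practice with a pair of theorems. By their Theorem 10, a unique risk minimizer makes the algorithm stable. By their Theorem 15, a symmetry which moves every minimizer makes it unstable. Neither condition says whether the number of clusters is sensible.

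Later work concentrated on $k$-means. Ben-David et al. (2007) showed that, for finitely supported distributions, its stability is equivalent to uniqueness of the optimum. Rakhlin and Caponnetto (2006) studied how many sample points must be replaced to change its output. The survey of von Luxburg (2010) sketches the instability argument for an example with three symmetric optima, which it treats as equally likely. For general risks we know of no proof other than the original one.

That proof locates the output of the algorithm. Suppose there are $n$ minimizers, each moved by at least $r$. It draws a ball of radius $r/4$ around each minimizer, finds a likely ball by the pigeonhole principle, transports that ball by the symmetry, and bounds the probability that two runs land in these two balls. The resulting lower bound is $0.81\,r/(2n^2)$.

We avoid all of these steps. *A sample and its mirror image have the same distribution, so a stable algorithm must give both nearly the same answer as it gives a third, independent sample.* This cannot happen if the two answers are mirror images lying far apart. The observation takes one inequality to write down, and it gives the optimal bound $r/2$. Its ingredients are classical: comparison with an independent copy is the ghost sample device of Vapnik and Chervonenkis (1971), and the use of the triangle inequality resembles the two-point method of Le Cam (1973). For the stability half we only condense the original argument.

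One qualification is unavoidable. The original proof assumes, without saying so, that mirroring the sample approximately mirrors the output. Without some such condition Theorem 15 is false, so no proof can cover its literal statement. We prove an inequality which needs no additional hypothesis and shows explicitly how the conclusion depends on this condition.

Sections 2 and 3 fix the setting. Section 4 proves stability and Section 5 proves instability. Section 6, on which these proofs do not depend, compares our statement with the original and gives the counterexample.

## 2 Definitions

We use the framework of Ben-David et al. (2006). Let $P$ be a probability distribution on a space $X$, and let $\mathcal S$ be a family of *clusterings*, that is, finite partitions of $X$. A *clustering algorithm* $A$ maps finite samples to $\mathcal S$. Throughout, $S$ and $S'$ are independent samples from $P^m$, and $P_S$ is the empirical distribution of $S$. All functions of the samples that appear are assumed measurable.

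**Definition 1 (Clustering distance).** *A* clustering distance *assigns to each distribution $P$ a pseudometric $d_P$ on $\mathcal S$ with values in $[0,1]$.*

Since $P$ is fixed, we write $d$ for $d_P$. An example is the *Hamming distance*: the probability that two independent points from $P$ share a cluster in exactly one of the two clusterings.

**Definition 2 (Stability).** *Put*

$$\mathit{stab}(A,P,m)=\mathbb E\, d(A(S),A(S')),\qquad \mathit{stab}(A,P)=\limsup_{m\to\infty}\mathit{stab}(A,P,m).$$

*The algorithm is* stable *on $P$ if $\mathit{stab}(A,P)=0$, and* unstable *otherwise.*

## 3 Risk converging algorithms

A *risk* assigns a number $R(Q,\mathcal C)\ge 0$ to a distribution $Q$ and a clustering $\mathcal C\in\mathcal S$. Let $\mathit{opt}(Q)=\inf_{\mathcal C}R(Q,\mathcal C)$.

**Definition 3 (Risk minimization and convergence).** *The algorithm $A$ is* $R$-minimizing *if $R(P_S,A(S))=\mathit{opt}(P_S)$ for all $S$. It is* risk converging *on $P$ if, for every $\epsilon>0$,*

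$$\Pr[R(P,A(S))\ge \mathit{opt}(P)+\epsilon]\to 0\qquad(m\to\infty).$$

The original definition asks for convergence uniformly over a family of distributions. We need it only for $P$.

**Definition 4 (Distinct minimizers).** *The distribution $P$ has* $n$ distinct minimizers *if there are clusterings $\mathcal C_1^*,\dots,\mathcal C_n^*$ of risk $\mathit{opt}(P)$, at positive distance from one another, such that for every $\eta>0$ some $\epsilon>0$ satisfies*

$$R(P,\mathcal C)<\mathit{opt}(P)+\epsilon\ \Longrightarrow\ \min_i d(\mathcal C,\mathcal C_i^*)<\eta .$$

*When $n=1$ we speak of a* unique minimizer.

In this situation let $\mathcal C_S$ be the minimizer nearest to $A(S)$, taking the first if there are several, and put

$$e_m=\mathbb E\,d(A(S),\mathcal C_S).$$

**Proposition 5.** *If $A$ is risk converging, then $e_m\to0$.*

*Proof.* Given $\eta>0$, take $\epsilon$ from Definition 4. Since $d\le1$, we have $e_m\le\eta+\Pr[R(P,A(S))\ge \mathit{opt}(P)+\epsilon]$, and the last term tends to $0$. □

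## 4 Uniqueness and stability

**Theorem 6 (Stability).** *If $P$ has a unique minimizer $\mathcal C^*$, then every risk converging algorithm is stable on $P$.*

*Proof.* Taking expectations in $d(A(S),A(S'))\le d(A(S),\mathcal C^*)+d(\mathcal C^*,A(S'))$ gives $\mathit{stab}(A,P,m)\le 2e_m\to0$. □

## 5 Symmetry and instability

Now let $X$ carry a metric $\ell$.

**Definition 7 (Symmetry).** *A* $P$-symmetry *is an invertible measure-preserving map $g$ of $(X,P)$ such that $\ell(gx,gy)=\ell(x,y)$ for $P^2$-almost all $(x,y)$.*

A symmetry acts on samples point by point and on clusterings cluster by cluster. It is understood to permute $\mathcal S$. Note that $gS$ again has distribution $P^m$.

**Definition 8 (Dependence only on distances and distribution).** *A clustering distance is* ODD *if $d_Q(g\mathcal C,g\mathcal D)=d_Q(\mathcal C,\mathcal D)$ for every distribution $Q$, every $Q$-symmetry $g$ and all $\mathcal C,\mathcal D\in\mathcal S$. A risk is* ODD *if, likewise, $R(Q,g\mathcal C)=R(Q,\mathcal C)$.*

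The Hamming distance is ODD because symmetries preserve the measure. We record how far $A$ is from commuting with $g$ by

$$\delta(S)=d\big(A(gS),\,gA(S)\big),$$

and we write $t_+=\max(t,0)$.

**Theorem 9 (Instability).** *Let $d$ be ODD, let $P$ have $n$ distinct minimizers, and let $g$ be a $P$-symmetry with $r=\min_i d(\mathcal C_i^*,g\mathcal C_i^*)>0$. Then every risk converging algorithm satisfies*

$$\mathit{stab}(A,P)\ \ge\ \tfrac12\limsup_{m\to\infty}\mathbb E\,(r-\delta(S))_+ . \tag{1}$$

*In particular, if $A$ commutes with $g$, then $\mathit{stab}(A,P)\ge r/2$ and $A$ is unstable on $P$.*

*Proof.* Apply the triangle inequality along the path

$$\mathcal C_S,\quad A(S),\quad A(S'),\quad A(gS),\quad gA(S),\quad g\mathcal C_S .$$

Its endpoints are at least $r$ apart. Its first and last steps have equal length, since $d$ is ODD. Hence

$$r-\delta(S)\ \le\ 2\,d(A(S),\mathcal C_S)+d(A(S),A(S'))+d(A(S'),A(gS)).$$

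The right side is nonnegative, so it also bounds $(r-\delta(S))_+$. Both $(S,S')$ and $(S',gS)$ are pairs of independent samples from $P^m$, so taking expectations gives

$$\mathbb E\,(r-\delta(S))_+\le 2e_m+2\,\mathit{stab}(A,P,m).$$

Since $e_m\to0$, this proves (1). □

## 6 The role of ties

Theorem 15 of Ben-David et al. (2006) has the hypotheses of Theorem 9, and also requires that $R$ be ODD and $A$ be $R$-minimizing. It asserts that $A$ is then always unstable. We first show that (1) contains everything the original argument establishes, and then that the unrestricted assertion fails.

### 6.1 Recovering the original theorem

The original proof finds an index $i$ and a set of samples, of probability at least $0.9/n$, on which $d(A(S),\mathcal C_i^*)\le r/4$. It then claims that these samples satisfy

$$d(A(gS),g\mathcal C_i^*)\le r/4. \tag{2}$$

The ODD property gives this bound for $gA(S)$, but not for $A(gS)$. Thus (2) is an extra assumption.

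Whenever (2) holds, these samples have $\delta(S)\le r/2$, and (1) gives $\mathit{stab}(A,P)\ge 0.9\,r/(4n)$. Here $n\ge2$, because $g\mathcal C_1^*$ is a minimizer at positive distance from $\mathcal C_1^*$. So our bound is at least the original $0.81\,r/(2n^2)$.

Moreover, no assumption on tie-breaking is needed unless ties occur with probability tending to one. To see this, we use the invariance of the empirical risk stated in Note 2 of the original paper:

$$R(P_{gS},g\mathcal C)=R(P_S,\mathcal C)\quad\text{for almost all } S \text{ and all }\mathcal C\in\mathcal S. \tag{3}$$

Let $u_m$ be the probability that the minimizer of $R(P_S,\cdot)$ is unique up to $d$-distance zero.

**Corollary 10 (Arbitrary tie-breaking).** *Assume (3) and the hypotheses of Theorem 9. Then every $R$-minimizing, risk converging algorithm satisfies $\mathit{stab}(A,P)\ge\frac r2\limsup_m u_m$.*

*Proof.* By (3), $gA(S)$ minimizes the empirical risk of $gS$, as does $A(gS)$. So $\delta(S)=0$ with probability at least $u_m$, and (1) applies. □

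For example, take $k$-means with the Hamming distance, and let $P$ have a density on Euclidean space. For $m\ge k$ distinct sample points, optimal centers are the block means of a partition of $\{1,\dots,m\}$ into $k$ nonempty blocks $B$ which minimizes

$$\sum_i\|x_i\|^2-\sum_B\frac1{|B|}\Big\|\sum_{i\in B}x_i\Big\|^2 .$$

For $i\ne j$, the term $\langle x_i,x_j\rangle$ occurs exactly when $i$ and $j$ share a block. Different partitions therefore give different polynomials, which almost surely take different values. So the optimal centers are almost surely unique. They determine the clustering outside a null set, and hence $u_m=1$.

### 6.2 A symmetric problem with a stable algorithm

**Proposition 11.** *There is an instance which satisfies all hypotheses of Theorem 15 of Ben-David et al. (2006), as well as (3), and in which the algorithm is stable.*

*Proof.* Let $X=\{-1,0,1\}\subset\mathbb R$ and let $d$ be the Hamming distance. Let $\mathcal S$ consist of the three clusterings $\mathcal D_x=\{\{x\},X\setminus\{x\}\}$. The 2-medians cost of such a clustering is

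$$R(Q,\mathcal D_x)=|a-b|\,\min(Q(a),Q(b)),\qquad \{a,b\}=X\setminus\{x\}.$$

This risk is ODD, because a $Q$-symmetry preserves point masses and the distances between points of positive mass. It satisfies (3) for the reflection $g(x)=-x$.

Let $A$ return the first empirical minimizer in the list $\mathcal D_1,\mathcal D_{-1},\mathcal D_0$. For a sample $S$ from any $Q$, put $\Delta=\max_x|P_S(x)-Q(x)|$. Empirical and true risks differ by at most $2\Delta$, so $R(Q,A(S))\le \mathit{opt}(Q)+4\Delta$. Chebyshev's inequality gives $\Pr[\Delta\ge t]\le 3/(4mt^2)$. Thus $A$ is $R$-minimizing and risk converging, uniformly in $Q$.

Let $P$ give the points $-1,0,1$ the masses $\frac25,\frac15,\frac25$. Then $\mathcal D_1$ and $\mathcal D_{-1}$ have risk $\frac15$, while $\mathcal D_0$ has risk $\frac45$. There are two distinct minimizers, at distance $\frac8{25}$, and the $P$-symmetry $g$ exchanges them.

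With probability tending to one, $0$ is the least frequent point of the sample. In that case $\mathcal D_1$ and $\mathcal D_{-1}$ both attain the minimal empirical risk $P_S(0)$, and $A$ returns $\mathcal D_1$. Hence $A$ is stable. □

The example also refutes, in its stated generality, Conjecture 11 of the same paper, which predicts instability whenever there are several minimizers.

The same algorithm shows that the constant $\frac12$ in (1) is optimal. Change the masses to $\frac14,\frac12,\frac14$. The minimizers are still $\mathcal D_1$ and $\mathcal D_{-1}$. By the law of large numbers and the central limit theorem, with probability tending to one, $0$ is the most frequent point and the counts of $-1$ and $1$ are positive and unequal. On this event the empirical minimizer is unique, so $\delta(S)=0$, and it is equally likely to be $\mathcal D_1$ or $\mathcal D_{-1}$. Both sides of (1) therefore equal $r/2$.

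## 7 Conclusions

Stability follows by comparing two outputs through the minimizer. Instability follows by comparing two mirror-image outputs through an independent run. The second comparison does not need to know which minimizer the algorithm favors, which is why the number of minimizers drops out of both the argument and the bound. It also explains the exception to the original statement: a risk minimizing algorithm can be stable on such symmetric data only if its empirical risk has ties with probability tending to one and it breaks them asymmetrically.
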